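# Additive approximation of max-weight edge coloring and synchronous open shops, with and without idle times

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study max-weight edge coloring of bipartite graphs, the model behind satellite time slot assignment and synchronous open shop scheduling. For simple bipartite graphs with $N$ edges and largest weight $w_{\max}$, we give a randomized polynomial-time algorithm with additive error $O(\log^4 N)\,w_{\max}$. If there are $d$ machines and $n\ge d$ jobs and no machine may be idle, the problem is a $d$-dimensional assignment problem with a nearly Monge array of maximum type. For this version we achieve additive error $\sqrt d\,w_{\max}$ up to factors polylogarithmic in $n$, and we show that error $c\sqrt d\,w_{\max}$ is NP-hard to achieve for some constant $c>0$. Corresponding square-root bounds hold for bipartite multigraphs in terms of the edge multiplicity.

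**Keywords:** Assignment problem; Nearly Monge array; Max-weight edge coloring; Synchronous open shop; Additive approximation

## 1. Introduction

Let $G=(V_1\cup V_2,E)$ be a bipartite graph with $N$ edges, no isolated vertices and weights $w(e)\ge 0$. An *edge coloring* $c:E\to\{1,2,\dots\}$ gives different colors to edges with a common end. The weight of a color is the largest weight of an edge of that color. The *max-weight edge coloring problem* (MEC) asks for an edge coloring whose colors have minimum total weight. We write OPT for this minimum and $w_{\max}$ for the largest edge weight. Parallel edges are allowed and are listed individually in the input. The *multiplicity* $\mu$ is the largest number of edges joining two vertices, so simple graphs have $\mu=1$.

For the complete bipartite graph $K_{d,n}$ with $d\le n$ there is a second version, $\mathrm{MEC}^n(K_{d,n})$, in which exactly $n$ colors must be used. Every color then covers all $d$ vertices of $V_1$. This is the axial $d$-dimensional assignment problem with costs

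$$
w_{i_1\dots i_d}=\begin{cases}\max\{w(1,i_1),\dots,w(d,i_d)\},&\text{if } i_1,\dots,i_d \text{ are distinct},\\ \infty,&\text{otherwise.}\end{cases}\tag{1}
$$

After each index set is sorted, the finite entries of (1) have the Monge property. Weiß, Knust, Shakhlevich and Waldherr [16] call such arrays *nearly Monge*. They prove that an optimal assignment lies in a corridor around the diagonal, and they deduce that both versions on $K_{d,n}$ are solvable in $O(n\log n)$ time for fixed $d$. The dependence on $d$ is exponential, and the problem is strongly NP-hard when $d$ is part of the input [12,16]. They propose approximation for arbitrary $d$ as a research direction. We take up this question for the arrays (1), which cover both of their applications.

Earlier work on MEC concerns ratios. The greedy algorithm has ratio 2 [9]. For bipartite graphs, Lucarelli and Milis [10] obtain 1.74, and ratios below $7/6$ are NP-hard [4]. The hard instances have very few colors, so they leave open how closely long schedules can be approximated. The natural measure for this is the additive error in units of $w_{\max}$. The best bound of this kind that we know of follows from a rounding procedure of Rohwedder and Schnaars [13] for coflow scheduling. It gives error $O(\sqrt{\mathrm{OPT}\cdot w_{\max}})$, see Section 7.1, which can be of order $\sqrt n\,w_{\max}$ on $K_{n,n}$. That procedure introduces additional colors, so it does not apply to (1).

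We prove the following results.

* On simple bipartite graphs, MEC can be approximated with additive error $O(\log^4N)\,w_{\max}$.
* Problem $\mathrm{MEC}^n(K_{d,n})$ can be approximated with additive error $O(\sqrt d\,\log^{5/2}n+\log^4n)\,w_{\max}$. Error $c\sqrt d\,w_{\max}$ is NP-hard, even for $n=d$.
* On bipartite multigraphs, MEC can be approximated with additive error $O(\sqrt\mu\,\log^2N+\log^4N)\,w_{\max}$. Errors $c\sqrt\mu\,w_{\max}$ and $c\sqrt{\mathrm{OPT}\cdot w_{\max}}$ are NP-hard.

Here $c>0$ is an absolute constant. Thus the square-root error is unavoidable for multigraphs, falls to polylogarithmic for simple graphs, and returns when idle times are forbidden. Our algorithms are randomized: they always meet the stated bounds and run in expected polynomial time. They do not improve the ratio 1.74 on instances where OPT is only a small multiple of $w_{\max}$.

The algorithms rest on a result that does not involve weights. Regard the edges as tasks of unit length. In a simple bipartite graph, every preemptive schedule of these tasks can be made non-preemptive so that *no edge is delayed by more than $O(\log^4N)$*. The method of [13] cuts time into blocks and loses two colors in each block. We arrange the blocks in a binary tree and give each subtree an exactly regular subgraph, so that such losses do not accumulate.

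The paper is organized as follows. Section 2 describes the applications and their linear relaxation. Section 3 contains the hardness results. Section 4 collects facts about cuts and rounding. In Section 5 we prove the "sandwich property" that supplies the regular subgraphs, and in Section 6 we derive the algorithms. Section 7 treats other versions of the problem, and Section 8 concludes.

## 2. Applications and a linear relaxation

In satellite communication [6,12], $V_1$ and $V_2$ are senders and receivers, and $w(e)$ is the length of a message that cannot be interrupted. A color is one setting of the switch, held until its longest message ends. In a synchronous open shop [16,17], $V_1$ consists of $d$ machines and $V_2$ of $n$ jobs. A color is a cycle of operations that start together, and the total weight is the makespan. In both settings, MEC allows senders or machines to be idle, while $\mathrm{MEC}^n(K_{d,n})$ does not.

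The diagonal of the underlying Monge array is too weak a lower bound for our purposes. If one job has weight 1 on all machines and all other weights are 0, the diagonal costs 1 while $\mathrm{OPT}=d$. We use a linear program instead.

Let $w_1>\dots>w_r$ be the distinct weights and put $w_{r+1}=0$. An edge of weight $w_k$ has *level* $k(e)=k$. If a coloring uses $n_k$ colors on the edges of level at most $k$, its weight is

$$
\sum_{k=1}^r (w_k-w_{k+1})\,n_k. \tag{2}
$$

The relaxation is

$$
\begin{aligned}
\min\quad &\sum_k w_k\ell_k\\
\text{s.t.}\quad &\sum_{k\le k(e)}y_{ek}=1, && e\in E,\\
&\sum_{e\ni v,\ k(e)\ge k}y_{ek}\le \ell_k, && v\in V_1\cup V_2,\ 1\le k\le r,\\
&y\ge0 .
\end{aligned}\tag{3}
$$

For $\mathrm{MEC}^n(K_{d,n})$ we add the equation $\sum_k\ell_k=n$. Every coloring gives a feasible solution in which $\ell_k$ is the number of colors of weight $w_k$. Hence the optimal value LP is at most OPT.

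A *preemptive schedule* is a finite sequence of matchings with rational durations, run consecutively from time 0, in which every edge is processed for one time unit in total. We write $C(e)$ for the completion time of $e$. We freely use Kőnig's edge coloring theorem, the Birkhoff–von Neumann decomposition and the basic theorems on network flows; see [14].

**Observation 1.** *A preemptive schedule with the following property can be computed in polynomial time: every coloring with $c(e)\le C(e)+\alpha$ for all $e$ has weight at most $\mathrm{LP}+\alpha w_{\max}$. For $\mathrm{MEC}^n(K_{d,n})$ the schedule has length $n$.*

**Proof.** Take an optimal solution of (3). For $k=1,\dots,r$ in turn, decompose $(y_{ek})_e$ into matchings of total duration $\ell_k$. Edges of level at most $k$ are completed by time $\ell_1+\dots+\ell_k$. Hence $n_k\le \ell_1+\dots+\ell_k+\alpha$, and (2) gives the claim. □

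## 3. NP-hardness of additive approximation

We call an additive error NP-hard if it is NP-hard to distinguish instances with $\mathrm{OPT}\le W_0$ from instances where OPT exceeds $W_0$ by more than that error. Unless $\mathrm{RP}=\mathrm{NP}$, this also excludes randomized algorithms.

An instance of 3-dimensional matching consists of disjoint sets $Y_1,Y_2,Y_3$ of size $q$ and a set of triples from $Y_1\times Y_2\times Y_3$. Petrank [11] proved that there are constants $B\ge3$ and $\varepsilon_0>0$ for which the following cases are NP-hard to distinguish, even if each element lies in at most $B$ triples:

* *yes-instances*, which have $q$ disjoint triples;
* *no-instances*, which have at most $(1-\varepsilon_0)q$ disjoint triples.

We may assume that each element lies in some triple.

Let $\Gamma$ be the incidence graph, with the triples on the left and the elements on the right, and let $\nu$ be its number of vertices. We define demands $a_1(v),a_2(v),a_3(v)$ with sum $\deg_\Gamma(v)$. For a triple, all three are 1. For $v\in Y_j$ we put $a_j(v)=1$, $a_{j+1}(v)=\deg_\Gamma(v)-1$ and $a_{j+2}(v)=0$, with indices modulo 3. A labeling of the edges by $1,2,3$ *satisfies* $v$ if, for each $j$, exactly $a_j(v)$ edges at $v$ have label $j$.

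**Statement 1.** *In a yes-instance some labeling satisfies all vertices. In a no-instance every labeling leaves at least $\varepsilon\nu$ vertices unsatisfied, where $\varepsilon=\varepsilon_0/((B+1)(B+3))$.*

**Proof.** Given a perfect matching, label the edges from a chosen triple to $Y_1,Y_2,Y_3$ by $(1,2,3)$, and those from any other triple by $(2,3,1)$. This satisfies all vertices.

Conversely, suppose that a labeling leaves $u$ vertices unsatisfied. Call a triple *sound* if it and its three elements are satisfied. At most $Bu$ triples are not sound. A sound triple is labeled $(1,2,3)$ or $(2,3,1)$, and the sound triples of the first kind are pairwise disjoint. Each satisfied element of $Y_1$ has an edge of label 1, so there are at least $q-u-Bu$ such triples. In a no-instance this gives $u\ge\varepsilon_0q/(B+1)$. Finally, $\nu\le(B+3)q$. □

Both reductions use *hubs*, vertices that are busy at all times in an ideal schedule. In a nearly optimal coloring, few edges at a hub can be scheduled ahead of their level. These edges therefore serve as clocks.

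**Theorem 1.** *There is a constant $c>0$ such that additive error $c\sqrt d\,w_{\max}$ is NP-hard for $\mathrm{MEC}^n(K_{d,n})$, even if $n=d$ and all weights lie in $\{0,1,2,3\}$.*

**Proof.** Let $L\ge q$ be the number of triples and put $T=3L$. Add to $\Gamma$ one hub on each side. For each vertex $v$ of $\Gamma$, attach a copy $U_v$ of $K_{T,T}$ consisting of $v$ and new vertices. Detach $\deg_\Gamma(v)$ edges of $U_v$ from $v$ and attach them to the hub on the side of $v$. These are the *clock edges* of $v$, and $a_j(v)$ of them are given *type* $j$.

The resulting graph $G$ is simple and $T$-regular. It has $n=\nu T+1\le13L^2$ vertices on each side. Each hub has exactly $L$ edges of each type. Complete $G$ to $K_{n,n}$ by edges of weight 3. Clock edges of type $j$ get weight $3-j$, and all other edges of $G$ get weight 0. Put $W_0=3(n-T)+3L$.

*Yes-instances.* Take a labeling that satisfies all vertices, and give the $T$ edges of $\Gamma$ distinct colors. At each $v$, pass the colors of the edges of label $j$ to the clock edges of type $j$. Each hub then sees each color once. The clock edges of $v$ had the common end $v$ in the original $K_{T,T}$, so a $T$-coloring of that graph can be renamed to agree with their colors. This colors $G$ with $T$ colors, of which $L$ have weight 2, $L$ have weight 1 and $L$ have weight 0. The edges of weight 3 need $n-T$ further colors. The total weight is $W_0$.

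*No-instances.* Take any coloring with $n$ colors. If the edges of weight 3 occur in $n-T+s$ colors, then the edges of $G$ in those colors form an $s$-regular graph. By Kőnig's theorem we can recolor the two parts separately without increasing the weight. So we may assume that $T$ colors are perfect matchings of $G$.

Such a color has *phase* $j$ if its weight is $3-j$. For $j=1,2$, let $jL+\xi_j$ be the number of colors of phase at most $j$. The total weight is $W_0+\xi_1+\xi_2$. The phase of a clock edge is at most its type, and we call the edge *early* if it is smaller. Each hub has at most $\xi_1$ early edges of type 2 and at most $\xi_2$ of type 3.

Label each edge of $\Gamma$ by its phase. The two sides of $U_v$ have equal size, so a perfect matching of $G$ contains as many edges of $\Gamma$ at $v$ as clock edges of $v$. Thus $v$ is satisfied unless one of its clock edges is early. Statement 1 gives $2(\xi_1+\xi_2)\ge\varepsilon\nu\ge\varepsilon L$, and so $\xi_1+\xi_2>\varepsilon\sqrt n/8$. □

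If additional colors are allowed, the many vertices of $U_v$ can share the resulting idle time. In a multigraph we can replace $U_v$ by two vertices and make the idle time accumulate there.

**Theorem 2.** *There is a constant $c>0$ such that, for every sufficiently large fixed $\mu$, additive error $c\sqrt\mu\,w_{\max}$ is NP-hard for MEC on bipartite multigraphs of maximum degree at most $\mu$. In particular, additive error $c\sqrt{\mathrm{OPT}\cdot w_{\max}}$ is NP-hard on bipartite multigraphs.*

**Proof.** Let $t=\lfloor\sqrt{\mu/(3B)}\rfloor\ge2$ and $T=3Bt^2\le\mu$. Fix a bipartite graph $R$ on $\rho$ vertices whose edges are partitioned into induced matchings $R_1,\dots,R_t$, each with at least $\gamma\rho$ edges. One example, with $\gamma=1/4$, has vertex set $\{0,1\}^t$. There $R_p$ joins each vector of even parity whose $p$th coordinate is 0 to the vector obtained by changing that coordinate.

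*Construction.* There are $3t$ levels, and level $k$ has weight $6t-k$. The levels $3(p-1)+j$ with $j=1,2,3$ form *period* $p$.

For each pair of vertices $r$ of $R$ and $v$ of $\Gamma$ that lie on the same side, create on that side a hub $(r,v)$ and *nodes* $(i,r,v)$, $1\le i\le t$. Each node has a *twin* on the opposite side. The edges are as follows.

* For each $i$ and each edge $rr'$ of $R$, place a copy of $\Gamma$ on the nodes $(i,r,\cdot)$ and $(i,r',\cdot)$. Its edges are called *links* and have level $3t$.
* If $R_p$ covers $r$, join the twin of $(i,r,v)$ to the hub $(r,v)$ by $a_j(v)$ *clock edges* of level $3(p-1)+j$, for $j=1,2,3$.
* Add pendant edges so that each hub has exactly $Bt$ edges of each level.
* The node $(i,r,v)$ has $g=\deg_R(r)\deg_\Gamma(v)$ links, and its twin has $g$ clock edges. Join the two by $T-g$ parallel edges of level $3t$.

The maximum degree is $T$. Because of the hubs, every coloring has $n_k=kBt+\xi_k$ with $\xi_k\ge0$. By (2), its weight is $W_0+\Xi$, where $W_0$ does not depend on the coloring and

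$$
\Xi=\sum_{k<3t}\xi_k+3t\,\xi_{3t}.
$$

*Yes-instances.* Take a labeling that satisfies all vertices, and split each label class into $B$ matchings. For level $k=3(p-1)+j$ use $Bt$ colors, indexed by pairs $(\beta,i)$ with $\beta\le B$ and $i\le t$. Give color $(\beta,i)$ to the $\beta$th matching of label $j$ in all copies of $\Gamma$ that belong to $i$ and to an edge of $R_p$. For each node so covered, give the same color to one clock edge of level $k$ at its twin. Each hub sees this color at most once.

Pendant edges take the remaining colors of their level. The parallel edges between a node and its twin take the $T-g$ colors missing at both. This gives $\Xi=0$.

*No-instances.* A color of weight $6t-k$ has *phase* $k$. A clock edge is *early* if its phase is smaller than its level. A hub has no early edges of level 1 and at most $\xi_{k-1}$ early edges of level $k\ge2$.

Call a link *good* if, at each of its two ends, its color occurs on a clock edge of the twin that is not early. Otherwise call it *bad*. The $g$ links of a node and the $g$ clock edges of its twin draw their colors from the same set of $g+\xi_{3t}$ colors. So at most $\xi_{3t}$ links of the node have a color that is absent from these clock edges. Each early clock edge makes at most one further link bad. There are at most $\rho\nu$ hubs and $t$ nodes per hub, so at most $\rho\nu\,\Xi$ links are bad.

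Consider a copy of $\Gamma$ over an edge $rr'\in R_p$. If one of its good links has its phase in period $p'$, then $R_{p'}$ covers both $r$ and $r'$. As $R_{p'}$ is induced, $p'=p$. Give label $j$ to the good links of phase $3(p-1)+j$, and label the bad links arbitrarily. If all links of this copy at $v$ are good, they correspond bijectively to the clock edges of period $p$ at the twin, so $v$ is satisfied. By Statement 1, the copy has at least $\varepsilon\nu/2$ bad links.

There are at least $t^2\gamma\rho$ copies, and therefore

$$
\Xi\ge\gamma\varepsilon t^2/2. \tag{4}
$$

Since $w_{\max}<6t$, this is $\Omega(\sqrt\mu)\,w_{\max}$. The last claim follows because $\mathrm{OPT}\le\mu\,w_{\max}$ by Kőnig's theorem. □

## 4. Some properties of cuts and rounding

This section adapts known tools to our needs. For a vertex set $S$, let $\delta S$ be the set of edges with exactly one end in $S$. For a vector $y$ and a set $F$ of coordinates, $y(F)$ is the sum over $F$. The *components* of an edge vector $y\ge0$ are those of the spanning subgraph formed by its support.

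All graphs in this section have at most $m$ vertices, where $m\ge2$, and $\kappa_0=8000\ln m$. A random 0/1 vector $X$ is *concentrated around* $x$ if it vanishes wherever $x$ does and

$$
\Pr\bigl[\,|X(F)-x(F)|>x(F)/2\,\bigr]\le2e^{-x(F)/800}\quad\text{for all }F. \tag{5}
$$

By Chernoff's bound, independent rounding has this property. The first statement is Karger's sampling argument [7].

**Statement 2.** *Suppose that every cut of $x$ has weight $0$ or at least $\kappa_0$, and that $X$ is concentrated around $x$. With probability at least $1-m^{-3}$,*

$$
\tfrac12x(\delta S)\le X(\delta S)\le\tfrac32x(\delta S)\quad\text{for all }S.
$$

**Proof.** It suffices to consider cuts within one component. A connected weighted graph with at most $m$ vertices has at most $m^{2i}$ cuts of weight at most $i$ times the minimum, for each integer $i\ge1$ [8]. Group the cuts according to the intervals $[i\kappa_0,(i+1)\kappa_0)$. Summed over all components, the probability of failure is at most $m\sum_{i\ge1}2m^{2i+2}m^{-10i}\le m^{-3}$. □

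The next statement is a simple form of the thin tree idea of [1].

**Statement 3.** *Suppose that every cut of $x\in[0,1]^E$ has weight $0$ or at least $\kappa$, where $\kappa\ge\kappa_0$. With probability at least $1-m^{-3}$, we can order the vertices of each component so that every set $S$ separates at most $3(\kappa_0/\kappa)\,x(\delta S)$ pairs of consecutive vertices in total.*

**Proof.** Sample each edge $e$ independently with probability $(\kappa_0/\kappa)x(e)$. In the event of Statement 2, the sample has the same components as $x$, and it has at most $\frac32(\kappa_0/\kappa)x(\delta S)$ edges in $\delta S$. In each component, take a spanning tree of the sample and list its vertices in preorder. Each tree edge lies on at most two of the tree paths between consecutive vertices. Each separated pair has an edge of $\delta S$ on its path. □

An *iterated rounding procedure* moves a vector $x$ with entries in $[0,1]$ to a 0/1 vector. It never changes an integral coordinate, and at each step it specifies linear forms that must stay constant during that step. Suppose that the number of forms is always at most $1-\sigma$ times the number of fractional coordinates. Bansal [2, Theorem 1.2] shows that the procedure can then be carried out in randomized polynomial time so that its outcome $X$ has mean $x$, and every linear function of $X$ satisfies Bernstein's inequality with the exponent divided by $20/\sigma$. For $\sigma=1/4$ this implies (5).

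We combine this theorem with the grouping argument that Bohus [3] used for the discrepancy of permutations.

**Statement 4.** *Let at most $m^3$ variables $x_i\in[0,1]$ be partitioned into classes, each of sum 1. Suppose we are given lists of terms $\pm x_i$ in which each variable occurs at most $s$ times altogether. In expected polynomial time we can draw a 0/1 vector $X$, concentrated around $x$, such that each class contains exactly one 1 and each prefix sum of each list changes by at most $8s(3\log_2m+1)$.*

**Proof.** We work in stages. Suppose that a stage starts with $a$ fractional variables. Cut the fractional terms of each list into consecutive groups of $8s$, leaving fewer than $8s$ at the end. There are at most $a/8$ groups. Keep constant the sum of every group and the sum of every class that has a fractional variable. The stage ends when at most $a/2$ variables are fractional.

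A class with a fractional variable has at least two of them. So while $a'>a/2$ variables are fractional, we impose at most $a/8+a'/2\le3a'/4$ forms, and Bansal's theorem applies.

During one stage, a prefix consists of complete groups, constant terms and fewer than $8s$ other terms. Its sum changes by less than $8s$. There are at most $3\log_2m+1$ stages. □

## 5. The sandwich property

To treat both versions of the problem together, we give each vertex $v$ of a bipartite multigraph a positive integer capacity $b(v)$. In this section, a spanning subgraph is *$r$-regular* if each vertex $v$ has degree $r\,b(v)$. For integer $r$, such a subgraph is a disjoint union of $r$ subgraphs that are 1-regular. To see this, split each $v$ into $b(v)$ vertices of degree $r$ and apply Kőnig's theorem.

A *full schedule* of integer length $T$ is a piecewise constant function $M:[0,T)\to\mathbb Q_{\ge0}^E$ with

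$$
\sum_{e\ni v}M_e(\tau)=b(v)\quad\text{for all }v,\tau,\qquad\int_0^TM_e(\tau)\,d\tau=1\quad\text{for all }e.
$$

A *time set* $A\subseteq[0,T)$ is a finite union of intervals with rational ends, and $|A|$ is its length. Put $x^A=\int_AM(\tau)\,d\tau$. This vector has degree $|A|\,b(v)$ at each vertex $v$.

Let $m$ be an upper bound on the numbers of vertices and edges, and put

$$
\eta=16(\log_2m+1)(3\log_2m+1),\qquad\kappa=\lceil36\,\eta\,\kappa_0\rceil=O(\log^3m).
$$

A time set $Z\subseteq Q$ is a *reserve* for the time set $Q$ if $|Z|\ge3$ and

$$
x^Z(\delta S)\ge\kappa\quad\text{whenever }x^Q(\delta S)>0. \tag{6}
$$

A *plan* consists of the following data.

* A rooted tree of depth $h\le\log_2m$ in which each node has at most two children. The nodes are numbered $1,\dots,J$ in preorder, and $J\le m$.
* A partition of $[0,T)$ into time sets $P_1,\dots,P_J$. We write $Q_j$ for the union of the sets $P_i$ over the subtree rooted at $j$.
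* For each $j\ge2$, a set $Z_j\subseteq P_j$ that is a reserve for $Q_j$. We put $Z_1=\emptyset$.

The sets $Z_j$ and $P_j\setminus Z_j$ are the *atoms* of the plan. We shall assign each edge to one atom. For a union $A$ of atoms, $E(A)$ denotes the set of edges assigned to them, and $X^A$ is its incidence vector.

**Theorem 3.** *Given a full schedule and a plan, we can find the following in expected polynomial time:*

* *an assignment of each edge $e$ to an atom $A$ with $x^A(e)>0$;*
* *for each $j\ge2$, an integer $r_j\ge|Q_j|-|Z_j|$ and an $r_j$-regular subgraph $H_j$ with*

$$
E(Q_j\setminus Z_j)\subseteq H_j\subseteq E(Q_j). \tag{7}
$$

We call (7) the *sandwich property*.

**Proof.** For an edge vector $y$, let $\partial y(v)$ be the degree of $y$ at $v$ if $v\in V_1$, and minus that degree if $v\in V_2$. This is the net outflow at $v$ when all edges are directed from $V_1$ to $V_2$.

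*Choosing the assignment.* By (6), the vectors $x^{Z_j}$ and $x^{Q_j}$ have the same components, and each cut of $x^{Z_j}$ has weight 0 or at least $\kappa$. For each $j\ge2$, order these components by applying Statement 3 to $x^{Z_j}$.

Our variables are the numbers $x^A(e)$ for atoms $A$, with one class for each edge. There are at most $2m^2\le m^3$ of them. For each $j\ge2$, each $A\in\{Q_j\setminus Z_j,\ Z_j\}$ and each ordered component $v_1,\dots,v_p$ belonging to $j$, we form one list. It contains the signed variables that make up $\partial x^A(v_1)$, then those that make up $\partial x^A(v_2)$, and so on.

An atom lies in at most $h+1$ of these sets $A$, and an edge has two ends. Each variable therefore occurs at most $2(h+1)$ times. Statement 4 gives an assignment with

$$
\bigl|\partial(x^A-X^A)(\{v_1,\dots,v_i\})\bigr|\le\eta \tag{8}
$$

for all these lists and all $i$. By Statement 2 we may also assume that

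$$
X^{Z_j}(\delta S)\ge\tfrac12x^{Z_j}(\delta S)\quad\text{for all }j\ge2\text{ and all }S. \tag{9}
$$

Indeed, the probability that (9) or one of the applications of Statement 3 fails is at most $2Jm^{-3}\le1/2$.

*Repairing the degrees.* Fix $j\ge2$ and write $Z=Z_j$ and $A=Q_j\setminus Z_j$. Since $|Z|\ge3$, there is $\theta\in[1/3,2/3]$ for which $r_j=|A|+\theta|Z|$ is an integer. Put

$$
g=(x^A-X^A)+\theta\,(x^Z-X^Z).
$$

The support of $g$ lies in that of $x^{Q_j}$, so $\partial g$ sums to zero on each component $v_1,\dots,v_p$. Summation by parts gives

$$
\partial g\bigl(S\cap\{v_1,\dots,v_p\}\bigr)=\sum_{i<p}\partial g(\{v_1,\dots,v_i\})\,\bigl(\mathbf 1_S(v_i)-\mathbf 1_S(v_{i+1})\bigr).
$$

By (8), each prefix sum on the right is at most $2\eta$ in absolute value. Adding over the components and using Statement 3 and (9), we obtain for every $S$

$$
|\partial g(S)|\le2\eta\cdot\frac{3\kappa_0}{\kappa}\,x^Z(\delta S)\le\frac16x^Z(\delta S)\le\frac13X^Z(\delta S).
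$$

By the max-flow min-cut theorem, there is a vector $f$ with $\partial f=\partial g$ and $|f(e)|\le X^Z(e)/3$ for all $e$.

The vector $y=X^A+\theta X^Z+f$ satisfies $X^A\le y\le X^{Q_j}$. It has the same degrees as $x^A+\theta x^Z$, namely the integers $r_jb(v)$. By flow integrality, there is a 0/1 vector with the same bounds and degrees. This vector defines $H_j$, and one maximum flow computation finds it. If some $H_j$ does not exist, we repeat the random choices. □

**Corollary 1.** *Given a full schedule and a plan, we can partition the edges into 1-regular subgraphs numbered $1,\dots,T$ in expected polynomial time, so that the following holds. For each edge $e$ there is an index $j$ with $x^{P_j}(e)>0$ such that the number $c(e)$ of its subgraph satisfies*

$$
c(e)\le|P_1|+\dots+|P_j|+(h+1)\max_i|Z_i|. \tag{10}
$$

**Proof.** Apply Theorem 3, and let $H_1$ be the whole graph, which is $T$-regular. If $i$ is a child of $j$, then $Q_i\subseteq Q_j\setminus Z_j$, so $H_i\subseteq H_j$ by (7). The subgraphs of two siblings are edge-disjoint.

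Let $F_j$ be $H_j$ with the subgraphs of its children removed. The graphs $F_j$ are regular of integer degree and partition the edges. Split each of them into 1-regular subgraphs, and number these in the order $F_1,\dots,F_J$.

Suppose that $e$ is assigned to an atom in $P_j$. Then $e\notin H_i$ for $i>j$, so $e\in F_1\cup\dots\cup F_j$. The nodes $j+1,\dots,J$ form at most $h+1$ complete subtrees, rooted at children of $j$ or of its ancestors. Such a subtree with root $i$ uses $r_i\ge|Q_i|-|Z_i|$ numbers. Subtracting these from $T$ gives (10). □

## 6. Approximation algorithms for arbitrary $d$

It remains to construct plans that have short reserves and nearly respect the order of time. We may assume that the instance is larger than a suitable constant.

### 6.1. Schedules with idle times

A set of $s$ vertices cannot keep itself busy for more than $\mu s/2$ time units. Looking that far ahead, we must therefore find edges that leave it. Each reserve will take a small share of the future at every scale $s$.

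**Theorem 4.** *Given a preemptive schedule of a bipartite multigraph with $N\ge2$ edges and multiplicity $\mu$, we can find in expected polynomial time an edge coloring with*

$$
c(e)\le C(e)+O(\sqrt\mu\,\log^2N+\log^4N)\quad\text{for all }e.
$$

**Proof.** Delete all empty matchings, so that the schedule has length $T_0\le N$. Let $V=V_1\cup V_2$, put $m=N^4$, and define $\kappa$ as in Section 5. The *scales* are $s=1,2,4,\dots$, up to the first power of two that is at least $|V|$. Their number is $a=O(\log N)$. Put

$$
L=\bigl\lceil8\kappa+\sqrt{a\kappa\mu}\,\bigr\rceil,\qquad L_s=L\lceil\mu s/L\rceil,\qquad J=\lceil T_0/L\rceil+1,\qquad T=JL+\max_sL_s .
$$

Extend the schedule to length $T$ by the empty matching.

*The full schedule.* Add a vertex $o_1$ of capacity $|V_2|+1$ on the side of $V_1$, and a vertex $o_2$ of capacity $|V_1|+1$ on the side of $V_2$. The original vertices have capacity 1. Join each $v\in V$ to the new vertex on the opposite side by $T-\deg(v)$ dummy edges. Join $o_1$ to $o_2$ by $T+N$ dummy edges.

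While a matching with $k$ edges is running, $M$ puts weight 1 on each of these edges. It spreads weight 1 evenly over the dummy edges of each uncovered vertex of $V$, and weight $k+1$ evenly over the edges $o_1o_2$. This is a full schedule. As $T=O(N^2)$, the enlarged graph has $O(N^3)\le m$ edges.

*The reserves.* Cut $[0,T)$ into pieces at the multiples of $L$ and at the breakpoints of $M$. For $2\le j\le J$ and each scale $s$, consider the window

$$
I_{j,s}=[(j-1)L,\ (j-1)L+L_s).
$$

Give to $Z_j$ a fraction $4\kappa/(sL_s)$ of every piece in this window. A piece lies in at most $L_s/L$ windows of scale $s$. The total fraction requested from it is thus at most $\sum_s4\kappa/(sL)\le1$, so all shares can be chosen disjoint. Each window contributes length $4\kappa/s$, and hence $4\kappa\le|Z_j|\le8\kappa$.

We claim that $x^{Z_j}(\delta S)\ge\kappa$ for every nonempty proper vertex set $S$. If $S$ separates $o_1$ from $o_2$, then $x^{Z_j}(\delta S)\ge|Z_j|$. Otherwise we may assume $S\subseteq V$, by passing to the complement. Take the scale $s$ with $s/2<|S|\le s$. At most $\mu|S|^2/4$ edges lie inside $S$, and $L_s\ge\mu|S|$. Hence

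$$
x^{I_{j,s}}(\delta S)\ge L_s|S|-\frac{\mu|S|^2}2\ge\frac{L_s|S|}2\ge\frac{sL_s}4 .
$$

Multiplying by the fraction $4\kappa/(sL_s)$ proves the claim. So $Z_j$ is a reserve for every time set that contains it.

*The plan.* For $j<J$, let $P_j$ consist of $Z_j$ and the part of $[(j-1)L,jL)$ that lies in no reserve. Define $P_J$ in the same way from $[(J-1)L,T)$. Use any binary tree with $J$ nodes and depth $h\le\log_2J$, numbered in preorder.

Apply Corollary 1 and discard the dummy edges. The result is an edge coloring. Let $e$ be an original edge and $j$ its index in (10). Since $P_j\subseteq[(j-1)L,T)$, we have $C(e)>(j-1)L$, and in particular $j<J$.

The part of $P_1\cup\dots\cup P_j$ beyond time $jL$ comes from windows $I_{i,s}$ with $i\le j$ that extend past $jL$. For a given scale $s$ there are at most $L_s/L-1<\mu s/L$ such windows, and each contributes at most $4\kappa/s$. Therefore

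$$
|P_1|+\dots+|P_j|\le jL+4a\kappa\mu/L .
$$

By (10),

$$
c(e)-C(e)\le L+4a\kappa\mu/L+8(h+1)\kappa=O\bigl(\sqrt{a\kappa\mu}+(h+1)\kappa\bigr).
$$

Since $a,h=O(\log N)$ and $\kappa=O(\log^3N)$, the theorem follows. □

### 6.2. Schedules without idle times

Now the schedule cannot be extended, and near its end there is no future to draw on. Instead of strengthening weak cuts, we remove the times at which they are crossed and schedule those times earlier.

**Theorem 5.** *Given a preemptive schedule of $K_{d,n}$ of length $n$, where $2\le d\le n$, we can find in expected polynomial time an edge coloring with colors $1,\dots,n$ and*

$$
c(e)\le C(e)+O(\sqrt d\,\log^{5/2}n+\log^4n)\quad\text{for all }e.
$$

**Proof.** Every matching of the schedule covers $V_1$. Give the original vertices capacity 1. If $n>d$, add a vertex $o$ of capacity $n-d$, joined to each vertex of $V_2$ by $n-d$ dummy edges. At each time, spread weight 1 evenly over the dummy edges of each uncovered vertex of $V_2$. This gives a full schedule $M$ of length $n$ in which every cut of every $M(\tau)$ has integer weight. Put $m=n^2$, define $\kappa$ as in Section 5, and let

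$$
D=\bigl\lceil4\kappa+2\sqrt{\kappa d}\,\bigr\rceil .
$$

*Removing weak cuts.* We first show that every time set $A$ of length $\ell\ge2D$ has a subset $Q$ with $|A\setminus Q|\le D/2$ that possesses a reserve of length at most $D$.

Put $k=\kappa\ell/D\le\ell/4$ and start with $Q=A$. While some $S$ has $0<x^Q(\delta S)<k$, delete from $Q$ all times $\tau$ at which $M(\tau)$ has positive weight on $\delta S$. Minimum cut computations in the components find such a set if one exists. Each step increases the number of components of $x^Q$. It removes length less than $k$, because a positive cut of $M(\tau)$ has weight at least 1.

Suppose that $p=\lfloor2d/\ell\rfloor+1$ steps have been made. The length removed so far is less than

$$
pk\le2\kappa d/D+\ell/4\le D/2+\ell/4\le\ell/2 .
$$

Hence $|Q|\ge\ell/2$. A component that avoids $o$ contains a vertex of $V_2$. This vertex has degree $|Q|$ in $x^Q$, carried by edges of weight at most 1 to distinct vertices of $V_1$. So the component contains at least $\ell/2$ of the $d$ vertices of $V_1$. There are therefore at most $1+2d/\ell<1+p$ components, which is impossible after $p$ steps.

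Thus the process stops after at most $2d/\ell$ steps, having removed length at most $2\kappa d/D\le D/2$. Let $Z$ consist of the initial fraction $D/\ell$ of each maximal interval of $Q$ on which $M$ is constant. Then $x^Z=(D/\ell)x^Q$, which gives (6), and $D/2\le|Z|\le D$.

*The plan.* We build the tree from the root, which has $Q=[0,n)$ and $Z=\emptyset$. Consider a node with sets $Q$ and $Z$. If $|Q\setminus Z|<4D$, it is a leaf and $P=Q$. Otherwise split $Q\setminus Z$ into an earlier and a later half of equal length. The construction above gives subsets $Q',Q''$ of the two halves, together with their reserves. These define the first and the second child, and $P=Q\setminus(Q'\cup Q'')$.

In both cases $|P|\le5D$. The depth is $h\le\log_2n$, and there are at most $n$ nodes. The length of a common denominator of the interval ends at most doubles from one level to the next, up to $O(\log n)$ bits. So the construction takes polynomial time.

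Apply Corollary 1 and discard the dummy edges. Let $j$ be the index of an edge $e$ in (10). Then $C(e)\ge\inf Q_j$. For each node $i\le j$, either $i$ lies on the path from the root to $j$, or all of $Q_i$ precedes $Q_j$ in time. Hence

$$
|P_1|+\dots+|P_j|\le\inf Q_j+5D(h+1),
$$

and (10) gives $c(e)\le C(e)+6D(h+1)$. As $\kappa=O(\log^3n)$, this is the claimed bound. □

Combining Theorems 4 and 5 with Observation 1 gives the main result.

**Theorem 6.** *The following can be computed in expected polynomial time.*

*(a) For MEC on a bipartite multigraph with $N$ edges and multiplicity $\mu$, a coloring of weight at most*

$$
\mathrm{LP}+O(\sqrt\mu\,\log^2N+\log^4N)\,w_{\max}.
$$

*In particular, satellite scheduling and synchronous open shop scheduling on $K_{d,n}$ with $d\le n$ and idle times allowed can be approximated with additive error $O(\log^4n)\,w_{\max}$.*

*(b) For $\mathrm{MEC}^n(K_{d,n})$, that is, for the assignment problem (1) given by its $dn$ weights, a solution of weight at most*

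$$
\mathrm{LP}+O(\sqrt d\,\log^{5/2}n+\log^4n)\,w_{\max}.
$$

For example, suppose that the average weight in $K_{d,n}$ is at least a constant fraction of $w_{\max}$. Then $\mathrm{OPT}=\Omega(n\,w_{\max})$, and part (a) gives the ratio $1+O(\log^4n/n)$.

## 7. Bounds for other versions of the problem

### 7.1. Multigraphs of large multiplicity

Suppose that edges are fractionally assigned to blocks of integer length, each edge to blocks before its deadline, and that all degrees within a block are at most its length. Rohwedder and Schnaars [13, Lemma 11] find an integral assignment that respects the deadlines and exceeds each degree bound by at most 2.

Rounding the times $C(e)$ up to multiples of an integer $L\ge2$ thus gives a coloring with $c(e)\le(1+2/L)C(e)+L+2$. As in Observation 1, its weight is at most $(1+2/L)\mathrm{LP}+(L+2)w_{\max}$. Taking $L$ of order $\sqrt{\mathrm{LP}/w_{\max}}$ gives additive error $O(\sqrt{\mathrm{OPT}\cdot w_{\max}})$. Theorem 2 shows that this is optimal for multigraphs up to the constant, unless $\mathrm P=\mathrm{NP}$.

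The same construction shows, without any complexity assumption, that Theorem 4 is tight up to a factor polylogarithmic in $\mu$.

**Observation 2.** *For infinitely many $\mu$ there is a bipartite multigraph of multiplicity at most $\mu$ with $\mu^{O(\log\log\mu)}$ edges, and a preemptive schedule of it, such that every edge coloring has an edge with $c(e)\ge C(e)+\Omega(\sqrt\mu)$.*

**Proof.** Fischer et al. [5] construct bipartite graphs on $\rho$ vertices that consist of $t=\rho^{\Omega(1/\log\log\rho)}$ induced matchings, each of size $\Omega(\rho)$. Use such a graph as $R$ in the proof of Theorem 2, with $\mu=3Bt^2$. Use the four triples $000,011,101,110$ to define $\Gamma$. The multigraph then has the stated size.

No two of these triples are disjoint. By the proof of Statement 1, every labeling leaves one of the ten vertices unsatisfied, so (4) holds with $\varepsilon=1/10$. Hence every coloring has $\xi_k=\Omega(t)$ for some $k$, and some edge of level at most $k$ has color at least $kBt+\Omega(t)$.

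On the other hand, all demands are 0 or 1. For each $j$, the vertices with $a_j(v)=1$ induce a 2-regular subgraph of $\Gamma$, which splits into two perfect matchings. Each edge lies in two of these three subgraphs. In the schedule described for yes-instances, replace label class $j$ by its two matchings, each run for half of the time unit $(1,i)$. This preemptive schedule completes every edge of level $k$ by time $kBt$. □

### 7.2. Edge coloring with release times

Theorem 4 bounds the delay of every single edge, so it applies to other objectives as well. In the *bounded edge coloring problem* of Turner [15], which models offline crossbar scheduling, each edge has a positive integer release time $r(e)$. The task is to minimize the largest color subject to $c(e)\ge r(e)$. Turner proves NP-completeness and gives a $3/2$-approximation for bipartite graphs.

**Corollary 2.** *On bipartite multigraphs, bounded edge coloring can be approximated in expected polynomial time with additive error $O(\sqrt\mu\,\log^2N+\log^4N)$.*

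**Proof.** By binary search and linear programming, find the least integer $T$ for which some preemptive schedule has $C(e)\le T+1-r(e)$ for all $e$. Reversing an optimal coloring shows that $T$ is at most the optimum. Let $c$ be the coloring from Theorem 4, and let the integer $\alpha$ be its delay bound. The coloring $T+\alpha+1-c$ respects the release times and uses no color above $T+\alpha$. □

## 8. Conclusions

We have determined, up to logarithmic factors, the additive approximability of the satellite and synchronous open shop problems when the number of senders or machines is part of the input. The results are summarized in Table 1. For fixed $d$, the same algorithm solves the versions with and without idle times [16]. For arbitrary $d$, their approximability is very different.

**Table 1.** Additive errors in units of $w_{\max}$. All graphs are bipartite.

| Problem | Achievable | NP-hard | Reference |
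|---|---|---|---|
| MEC, simple graphs | $O(\log^4N)$ | $\Omega(1)$ | Theorem 6, [4] |
| $\mathrm{MEC}^n(K_{d,n})$ | $O(\sqrt d\log^{5/2}n+\log^4n)$ | $\Omega(\sqrt d)$ | Theorems 6 and 1 |
| MEC, multiplicity $\mu$ | $O(\sqrt\mu\log^2N+\log^4N)$ | $\Omega(\sqrt\mu)$ | Theorems 6 and 2 |
| MEC, multigraphs | $O(\sqrt{\mathrm{OPT}/w_{\max}})$ | $\Omega(\sqrt{\mathrm{OPT}/w_{\max}})$ | [13], Theorem 2 |

The main open question is whether the delay in Theorem 4 can be bounded by a constant for simple graphs. Deterministic algorithms with the same guarantees would also be of interest. Finally, our relaxation uses the maximum form of the costs (1), and approximation for general nearly Monge arrays of arbitrary dimension remains open.
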